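\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\Air}{\mathrm{Air}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rms}[1]{\Vert #1\Vert_{\mathrm{rms}}}

\begin{document}

\title{Over-the-air Federated Policy Gradient with Near-Optimal Sampling and Fewer Communication Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air aggregation lets $N$ agents train a common policy through one shared wireless channel. The known guarantee for reaching a squared gradient norm $\epsilon$ in this way uses $\mathcal{O}(\epsilon^{-1})$ rounds and $\mathcal{O}(\epsilon^{-2}/N)$ trajectories per agent, and it requires $N=\Omega(\epsilon^{-1/2})$. We give an algorithm for the same fading channel that uses $\mathcal{O}(\sqrt{N}\epsilon^{-1/2}\log(1/\epsilon))$ rounds and $\mathcal{O}(\epsilon^{-3/2}/N+\epsilon^{-1/2})$ trajectories per agent, for every $N$, every fading variance and every signal-to-noise ratio. This also improves the bounds known for noiseless links. We then prove lower bounds for algorithms that observe whole trajectories and do not return a policy much worse than the initial one. Up to logarithmic factors, our sampling complexity is optimal for every $N$, and $\epsilon^{-1/2}$ rounds are necessary for any speedup.
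\end{abstract}

\begin{IEEEkeywords}
Federated reinforcement learning, over-the-air aggregation, variance reduction, communication complexity, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
Policy gradient (PG) methods solve reinforcement learning (RL) problems by descending an expected loss $J(\bt)$ over the parameters of a policy. Since $J$ is nonconvex, the usual target is an $\epsilon$-approximate stationary point, meaning $\E\Vert\nabla J(\bt)\Vert^2\le\epsilon$. All rates below are stated in this convention. With the G(PO)MDP estimator~\cite{baxter}, a single agent needs $\mathcal{O}(\epsilon^{-2})$ trajectories. Variance reduction lowers this to $\mathcal{O}(\epsilon^{-3/2})$~\cite{xu}, and the assumption on importance weights made in~\cite{xu} was later removed~\cite{zhang,paczolay}. Paczolay~et~al.~\cite{paczolay} also proved a matching lower bound in a black-box model that hides states and actions. They point out that it does not cover the usual protocol, in which trajectories are observed.

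Federated RL divides the sampling among $N$ agents at the price of communication. Over noiseless links, the momentum methods of Yue~et~al.~\cite{yue} and Wang~et~al.~\cite{wang} use $\tilde{\mathcal{O}}(\epsilon^{-3/2}/N)$ trajectories per agent and $\tilde{\mathcal{O}}(\epsilon^{-1})$ rounds. They sample in every round, so their speedup stops at $N\approx\epsilon^{-1/2}$. In distributed optimization with a fixed data distribution, local variance-reduced steps can bring the number of rounds below $\epsilon^{-1}$~\cite{murata,patel}. For identical workers, the bound of Patel~et~al.~\cite{patel} gives linear speedup with $\mathcal{O}(N\epsilon^{-1/2})$ rounds. For tabular Q-learning, the trade-off between samples and rounds was determined in~\cite{salgia}.

With over-the-air aggregation, the agents transmit at once and the controller receives a faded, noisy sum. Yang, Huang, Dey and Shi~\cite{yang} analyzed PG over this channel. Suppose the channel gain has mean $m_h$ and variance $\sigma_h^2\le(N+1)m_h^2$. Their Theorem~1 bounds the average squared gradient norm after $K$ rounds with batch size $M$ by a quantity of order
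\begin{equation}\label{eq:old}
\frac1K+\frac{1}{NM}+\frac{\sigma^2}{N^2},
\end{equation}
where $\sigma^2$ is the noise variance. The last term forces $N=\Omega(\epsilon^{-1/2})$. Recently, Jang~et~al.~\cite{jang} studied a sketched natural gradient over a Gaussian channel. Their method shortens each transmission, and its guarantee uses $\mathcal{O}(\epsilon^{-2}/N)$ samples per agent for up to $\mathcal{O}(\epsilon^{-1/2})$ agents.

We keep the model of~\cite{yang}, add a power constraint, and change the algorithm. We make three contributions.
\begin{itemize}
\item We replace~\eqref{eq:old} by $1/R^2+1/(NM)$, where each agent samples $R$ batches of size $M$ and each batch is followed by $\tilde{\mathcal{O}}(\sqrt N)$ rounds. There is no noise floor and no condition on $\sigma_h^2$.
\item We obtain sampling complexity $\mathcal{O}(\epsilon^{-3/2}/N+\epsilon^{-1/2})$ with $\tilde{\mathcal{O}}(\min\{\sqrt{N}\epsilon^{-1/2},\epsilon^{-1}\})$ rounds. Linear speedup thus extends to $N\approx\epsilon^{-1}$, and the sampling complexity does not depend on the channel.
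\item We prove lower bounds on sampling and on communication for a known policy class and fully observed trajectories. To our knowledge, the sampling bound is new even for $N=1$.
\end{itemize}

Several tools are borrowed. Recursive gradient estimates and normalized steps come from SARAH and SPIDER~\cite{nguyen,fang}. Importance weighting within a trust region appears in~\cite{schulman,zhang}. Letting one machine at a time run the inner loop appears in~\cite{lee,murata,patel}. Sending residuals with feedback goes back to Schalkwijk and Kailath~\cite{sk}, and plain retransmission over the air was studied in~\cite{hellstrom}. Our lower bound follows the hidden-chain approach of~\cite{carmon,arjevani} and uses Bourgain's embedding of trees~\cite{bourgain}. The saving in rounds comes from separating sampling from optimization: all agents sample in parallel under one policy, and then take turns spending a whole batch on off-policy steps.

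Section~II describes the model and the algorithm, and Section~III states the results. Section~IV compares them with earlier bounds, and Section~V lists open questions. Proofs are in the appendices.

\emph{Notations:} $\Vert\cdot\Vert$ is the Euclidean or spectral norm, $\rms{X}\triangleq(\E\Vert X\Vert^2)^{1/2}$, and $a_+\triangleq\max\{a,0\}$. The symbol $\tilde{\mathcal{O}}$ hides logarithmic factors. We set $\bs0/\Vert\bs0\Vert=\bs0$.

\section{Problem Formulation}
\subsection{Federated Reinforcement Learning}
Each of $N$ agents has an independent copy of one Markov decision process (MDP) with loss $l$, discount factor $\gamma\in(0,1)$ and horizon $T$. A parameter $\bt\in\mathbb{R}^d$ defines a policy $\pi(\bs a|\bs s;\bt)$ and a law $\mathbb{P}(\cdot|\bt)$ for the trajectory $\mathcal{T}=(\bs s_t,\bs a_t)_{t=0}^T$. Starting from a common $\bt^0$, the agents and a central controller seek a stationary point of
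\begin{equation}
J(\bt)\triangleq\E_{\mathcal{T}\sim\mathbb{P}(\cdot|\bt)}\Big[\sum_{t=0}^T\gamma^t l(\bs s_t,\bs a_t)\Big].
\end{equation}

An algorithm has $K$ communication rounds. Before round $k$, each agent may sample up to $M_k\ge0$ trajectories, where the numbers $M_k$ are fixed in advance. We call $K$ the \emph{communication complexity} and $S\triangleq\sum_kM_k$ the \emph{sampling complexity}. Thus $S$ measures parallel sampling time and bounds the number of trajectories of each agent. In~\cite{yang}, $S=KM$.

\subsection{Policy Gradient}
Let $\phi_{\bt}(t)\triangleq\sum_{\tau=0}^t\nabla\log\pi(\bs a_\tau|\bs s_\tau;\bt)$. The G(PO)MDP identity~\cite{baxter} states that $\nabla J(\bt)=\E_{\mathcal{T}\sim\mathbb{P}(\cdot|\bt)}[\sum_t\gamma^tl(\bs s_t,\bs a_t)\phi_{\bt}(t)]$. For a trajectory sampled under another parameter $\bs c$, we use
\begin{equation}\label{eq:g}
\bs g_{\bs c}(\bt;\mathcal{T})\triangleq\sum_{t=0}^T\gamma^tl(\bs s_t,\bs a_t)\,\omega_t(\bt)\,\phi_{\bt}(t),\qquad
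\omega_t(\bt)\triangleq\prod_{\tau=0}^t\frac{\pi(\bs a_\tau|\bs s_\tau;\bt)}{\pi(\bs a_\tau|\bs s_\tau;\bs c)}.
\end{equation}
For a batch $\mathcal{D}$, we write $\bs g_{\bs c}(\bt;\mathcal{D})$ for the average of~\eqref{eq:g} over $\mathcal{D}$.

\subsection{Over-the-air Aggregation}
In round $k$, agent $i$ transmits $\bs x_{i,k}\in\mathbb{R}^d$, possibly zero. The controller receives
\begin{equation}\label{eq:channel}
\bs y_k=\sum_{i=1}^Nh_{i,k}\bs x_{i,k}+\bs n_k,\qquad\bs n_k\sim\mathcal{N}(0,\sigma^2I_d),
\end{equation}
and broadcasts one vector of $\mathbb{R}^d$ without error. The gains have mean $m_h>0$ and variance $\sigma_h^2$. Gains and noises are independent of each other and of the past, and nobody knows their realizations. This is the model of~\cite{yang}. To prevent the agents from overcoming the noise by amplification, we also require
\begin{equation}\label{eq:power}
\E\Vert\bs x_{i,k}\Vert^2\le P\quad\text{for all }i,k,
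\end{equation}
where $P>0$ is arbitrary. The channel enters our bounds only through
\begin{equation}
\nu\triangleq\max\Big\{1,\ \frac{\sigma_h^2}{m_h^2}+\frac{d\sigma^2}{m_h^2P}\Big\}.
\end{equation}
The last fraction is the inverse signal-to-noise ratio per symbol of a single link.

All transmissions use Algorithm~\ref{alg:air}, in which the senders repeatedly transmit the difference between their vectors and the controller's current estimate.

\begin{algorithm}[h]
\caption{$\Air(\{\bs u_i\};A,s)$: Aggregation with Feedback}\label{alg:air}
\begin{algorithmic}
\REQUIRE Vectors $\bs u_i$ held by $n$ senders, bounds $A>0$ and $s\ge0$, number of rounds $Q$.
\STATE Set $\lambda=1/(1+\nu)$, $q=(1-\lambda)^Q$ and $\bs z_0=\bs0$.
\FOR{$j=0,\ldots,Q-1$}
\STATE Set $b_j=(1-\lambda)^jA^2+s^2/n+s^2$ and $a_j=\sqrt{P/b_j}$.
\STATE Each sender transmits $a_j(\bs u_i-\bs z_j)$, and the controller receives $\bs y$ according to~\eqref{eq:channel}.
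\STATE The controller broadcasts $\bs z_{j+1}=\bs z_j+\lambda\bs y/(nm_ha_j)$.
\ENDFOR
\RETURN $\bs z_Q/(1-q)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is the learning algorithm. Its constants $V$ and $L$ are defined in Lemma~\ref{lem:g}. It runs in $R$ stages, each consisting of one sampling step and $p$ epochs. In an epoch, one agent takes $B$ local steps, and its group then updates the shared gradient estimate $\bs v$.

\begin{algorithm}[h]
\caption{Over-the-air Federated Policy Gradient with Rotating Leaders}\label{alg:main}
\begin{algorithmic}
\REQUIRE Positive integers $R$, $B$ and $p\le\sqrt N$ with $H\triangleq pB\ge2$.
\STATE Set $\alpha=V/(LH)$, $\delta=L\alpha$, $Q=\lceil2(1+\nu)\ln H\rceil$ and $\bt=\bt^0$.
\STATE Divide $p^2$ of the agents into $p$ groups of size $p$, and choose a leader in each group.
\FOR{stage $1,\ldots,R$}
\STATE Set $\bs c=\bt$. Each of the $p^2$ agents samples three batches $\mathcal{D}_i^1,\mathcal{D}_i^2,\mathcal{D}_i^3$ of $B^2$ trajectories from $\mathbb{P}(\cdot|\bs c)$.
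\STATE $\bs v\leftarrow\Air(\{\bs g_{\bs c}(\bs c;\mathcal{D}_i^1)\};V,V/B)$, with all $p^2$ agents sending.
\FOR{epoch $k=1,\ldots,p$}
\STATE The leader of group $k$ cuts its second batch into parts $\mathcal{B}_1,\ldots,\mathcal{B}_B$ of size $B$. From $\bs x_0=\bt$ and $\bs d_0=\bs v$ it computes
\[
\bs x_t=\bs x_{t-1}-\alpha\frac{\bs d_{t-1}}{\Vert\bs d_{t-1}\Vert},\qquad
\bs d_t=\bs d_{t-1}+\bs g_{\bs c}(\bs x_t;\mathcal{B}_t)-\bs g_{\bs c}(\bs x_{t-1};\mathcal{B}_t),\qquad t=1,\ldots,B.
\]
\STATE It lets $(\bs x^*,\bs d^*)$ be a pair $(\bs x_t,\bs d_t)$ with the smallest $\Vert\bs d_t\Vert$ among $0\le t<B$.
\STATE The controller stores the candidate $\tilde{\bt}=\bt+\Air(\{\bs x^*-\bt\};B\alpha,0)$ together with $\tilde{\bs v}=\bs v+\Air(\{\bs d^*-\bs v\};B\delta,0)$.
\STATE $\bt^+\leftarrow\bt+\Pi(\Air(\{\bs x_B-\bt\};B\alpha,0))$, where $\Pi$ projects onto the ball of radius $B\alpha$ about $\bs0$.
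\STATE $\bs v\leftarrow\bs v+\Air(\{\bs g_{\bs c}(\bt^+;\mathcal{D}_i^3)-\bs g_{\bs c}(\bt;\mathcal{D}_i^3)\};B\delta,\delta)$, with group $k$ sending.
\STATE $\bt\leftarrow\bt^+$.
\ENDFOR
\ENDFOR
\RETURN $\hat{\bt}$, drawn uniformly from the candidates whose $\Vert\tilde{\bs v}\Vert$ is at most twice the average over all $Rp$ candidates.
\end{algorithmic}
\end{algorithm}

\section{Main Results}
We use the two assumptions of~\cite{yang}. Nothing is assumed about the importance weights.

\begin{assumption}\label{a1}
The loss takes values in $[0,\overline l]$. Consequently, $0\le J\le\Delta\triangleq\overline l/(1-\gamma)$.
\end{assumption}

\begin{assumption}\label{a2}
There are $G,F>0$ with $\Vert\nabla\log\pi(\bs a|\bs s;\bt)\Vert\le G$ and $\Vert\nabla^2\log\pi(\bs a|\bs s;\bt)\Vert\le F$ for all $\bs s,\bs a,\bt$.
\end{assumption}

The Hessian bound is written entrywise in~\cite{yang}, which implies the spectral form above with $dF$ in place of $F$.

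The analysis rests on two lemmas. The first shows that a trajectory remains useful throughout a ball whose radius does not depend on $\epsilon$ or $T$.

\begin{lemma}\label{lem:g}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and set
\[
V\triangleq\frac{7\overline lG}{(1-\gamma)^2},\qquad
L\triangleq\frac{7\overline lF}{(1-\gamma)^2}+\frac{27\overline lG^2}{(1-\gamma)^3}.
\]
Then $\E_{\mathcal{T}\sim\mathbb{P}(\cdot|\bs c)}\,\bs g_{\bs c}(\bt;\mathcal{T})=\nabla J(\bt)$. On the ball $\Vert\bt-\bs c\Vert\le V/L$, the map $\bs g_{\bs c}(\cdot;\mathcal{T})$ is $L$-Lipschitz and has norm at most $V$. In particular, $J$ is $V$-Lipschitz and $L$-smooth on $\mathbb{R}^d$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:g}.
\end{proof}

The second shows that feedback reduces the channel error to the order of the sampling error.

\begin{lemma}\label{lem:air}
Suppose that, given the past, $\bs u_1,\ldots,\bs u_n$ are i.i.d.\ with mean $\bs\mu$, $\Vert\bs u_i\Vert\le A$ and $\E\Vert\bs u_i-\bs\mu\Vert^2\le s^2$. If $q\le1/2$, then Algorithm~\ref{alg:air} obeys~\eqref{eq:power}, and its output $\hat{\bs z}$ satisfies, given the past,
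\begin{equation}
\E\hat{\bs z}=\bs\mu,\qquad\E\Vert\hat{\bs z}-\bs\mu\Vert^2\le4qA^2+\frac{5s^2}{n}.
\end{equation}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:air}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a1} and~\ref{a2} hold. For all $N$, $\sigma_h^2$, $\sigma^2$ and $P$, Algorithm~\ref{alg:main} obeys~\eqref{eq:power}, has $S=3RB^2$ and $K\le5RpQ$, and satisfies
\begin{align}
\E\Vert\nabla J(\hat{\bt})\Vert^2&\le\Big(\frac{2L\Delta}{VR}+\frac{47V}{pB}\Big)^2,\label{eq:main}\\
\E\big(J(\hat{\bt})-J(\bt^0)\big)_+&\le\frac{14V^2R}{LpB}.\label{eq:safe}
\end{align}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
With $p=\lfloor\sqrt N\rfloor$ and $M=3B^2$ trajectories per stage, the bound~\eqref{eq:main} is $\mathcal{O}(1/R^2+1/(NM))$. Compared with~\eqref{eq:old}, the dependence on the number of batches is squared and the noise floor is gone. The count $K$ includes every use of the channel~\eqref{eq:channel}.
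\end{remark}

\begin{corollary}\label{cor}
Let $0<\epsilon\le V^2$ and $H_0=\lceil94V/\sqrt\epsilon\rceil$. Choose $R=\lceil4L\Delta/(V\sqrt\epsilon)\rceil$, $p=\min\{\lfloor\sqrt N\rfloor,H_0\}$ and $B=\lceil H_0/p\rceil$. Then $\E\Vert\nabla J(\hat{\bt})\Vert^2\le\epsilon$ and, with absolute implied constants,
\begin{equation}
S=\mathcal{O}\Big(\frac{L\Delta V}{N\epsilon^{3/2}}+\frac{L\Delta}{V\sqrt\epsilon}\Big),\qquad
K=\mathcal{O}\Big(\frac{\nu L\Delta}{V\sqrt\epsilon}\min\Big\{\sqrt N,\frac{V}{\sqrt\epsilon}\Big\}\ln\frac{2V^2}{\epsilon}\Big).
\end{equation}
\end{corollary}
\begin{proof}
Since $H_0\le pB\le2H_0$, each term in the parentheses of~\eqref{eq:main} is at most $\sqrt\epsilon/2$, and $B^2\le16H_0^2/N+4$. Since $L\Delta/V^2\ge27/49$, the ceiling in $R$ costs at most a factor of two.
\end{proof}

The next theorem gives lower bounds. They hold even if the agents change their policies after every trajectory and share all their data without error in every round.

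\begin{theorem}\label{thm:lower}
There are absolute constants $c,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$ and $\Lambda\triangleq\ln(1/\epsilon)$. There exist a policy class, a point $\bt^0$ and a finite family of finite MDPs that satisfy Assumptions~\ref{a1} and~\ref{a2} with $\overline l=G=F=T=1$ and $\gamma=1/2$, and have this property. If an algorithm, on every MDP of the family, returns with probability at least $1/2$ a point with
\begin{equation}\label{eq:success}
\Vert\nabla J(\hat{\bt})\Vert^2\le\epsilon\quad\text{and}\quad J(\hat{\bt})\le J(\bt^0)+c,
\end{equation}
then
\begin{equation}\label{eq:lowS}
S\ge\frac{c\,\epsilon^{-3/2}}{N\Lambda^{5/2}}+\frac{c\,\epsilon^{-1/2}}{\Lambda^{3/2}\ln(2N)},
\end{equation}
and moreover
\begin{equation}\label{eq:lowK}
S\ge\frac{c\,\epsilon^{-3/2}}{\Lambda^{5/2}}\qquad\text{or}\qquad K\ge\frac{c\,\epsilon^{-1/2}}{\Lambda^{3/2}\ln(2N)}.
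\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
Algorithm~\ref{alg:main} meets~\eqref{eq:success} with the complexities of Corollary~\ref{cor}. Apply the corollary to $\epsilon/4$, enlarge $H_0$ by a constant factor so that~\eqref{eq:safe} is at most $c/4$, and use Markov's inequality twice. Hence the minimax sampling complexity of~\eqref{eq:success} is $\epsilon^{-3/2}/N+\epsilon^{-1/2}$, up to powers of $\ln(N/\epsilon)$, over both fading and ideal links. By~\eqref{eq:lowK}, an algorithm with substantially fewer than $\epsilon^{-1/2}$ rounds gains at most a polylogarithmic factor over a single agent.
\end{remark}

\begin{remark}
Our proof needs the second condition in~\eqref{eq:success}, because the hard instances have a flat region where $J$ is maximal. Their dimension also grows as $\epsilon$ decreases, so Theorem~\ref{thm:lower} concerns dimension-free guarantees. It does not conflict with the $\tilde{\mathcal{O}}(\epsilon^{-1})$ bound of~\cite{montenegro}, which depends on $d$ and makes an additional assumption on the importance weights.
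\end{remark}

\section{Comparison with Earlier Results}
The results of this paper are analytical, and we report no simulations. Table~\ref{tab} lists the complexities. In the first three rows, the term $\epsilon^{-1}$ in $S$ accounts for sampling at least once per round.

\begin{table}[h]
\centering
\caption{Complexities up to logarithms and problem and channel constants}\label{tab}
\begin{tabular}{llll}
\hline
Result & Setting & Sampling $S$ & Rounds $K$\\\hline
\cite{yang} & PG, fading, $N=\Omega(\epsilon^{-1/2})$ & $\epsilon^{-2}/N+\epsilon^{-1}$ & $\epsilon^{-1}$\\
\cite{yue,wang} & PG, ideal links & $\epsilon^{-3/2}/N+\epsilon^{-1}$ & $\epsilon^{-1}$\\
\cite{patel} & fixed distribution, ideal links & $\epsilon^{-3/2}/N+\epsilon^{-1}$ & $\min\{N\epsilon^{-1/2},\epsilon^{-1}\}$\\
Corollary~\ref{cor} & PG, fading, any $N$ & $\epsilon^{-3/2}/N+\epsilon^{-1/2}$ & $\min\{\sqrt N\epsilon^{-1/2},\epsilon^{-1}\}$\\
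Theorem~\ref{thm:lower} (lower bound) & PG, ideal links & $\epsilon^{-3/2}/N+\epsilon^{-1/2}$ & $\epsilon^{-1/2}$ for any speedup\\\hline
\end{tabular}
\end{table}

Consider $N=\epsilon^{-1/2}$, the regime of~\cite{yang}. That paper gives $(S,K)=(\epsilon^{-3/2},\epsilon^{-1})$, the methods for ideal links give $(\epsilon^{-1},\epsilon^{-1})$, and Algorithm~\ref{alg:main} gives $(\epsilon^{-1},\epsilon^{-3/4})$.

The algorithm has two costs that the table does not show. A leader transmits alone, so the factor $\nu$ in $K$ does not decrease with $N$. The leaders also compute in turn, so the speedup in computation time is of order $\sqrt N$, although the speedup in sampling time is of order $N$.

\section{Conclusion}
Over a power-limited fading channel, federated PG can attain the sampling complexity $\mathcal{O}(\epsilon^{-3/2}/N+\epsilon^{-1/2})$ within $\tilde{\mathcal{O}}(\sqrt N\epsilon^{-1/2})$ rounds. For the task~\eqref{eq:success}, ideal links would improve this sampling complexity by at most logarithmic factors.

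A factor of $\sqrt N$ remains between our upper and lower bounds on the number of rounds. Our lower bound allows messages of unlimited length, and we do not know whether the limit of $d$ symbols per round makes this factor necessary. It is also open whether Theorem~\ref{thm:lower} holds without the condition on $J(\hat{\bt})$.

\appendices
\section{Proof of Lemma~\ref{lem:g}}\label{app:g}
The weight $\omega_t$ is the likelihood ratio of the first $t+1$ state-action pairs. Unbiasedness therefore follows term by term from the G(PO)MDP identity.

Since $V/L\le(1-\gamma)/(2G)$ and $\gamma e^{1-\gamma}\le1$, on the ball we have
\[
\gamma^t\omega_t\le\gamma^te^{(t+1)(1-\gamma)/2}\le\sqrt e\,\gamma^{t/2}.
\]
Moreover, $\Vert\phi_{\bt}(t)\Vert\le(t+1)G$. The Jacobian of $\omega_t\phi_{\bt}(t)$ is $\omega_t(\phi_{\bt}(t)\phi_{\bt}(t)^\top+\nabla\phi_{\bt}(t))$, which has norm at most $\omega_t((t+1)^2G^2+(t+1)F)$. From $1-\sqrt\gamma\ge(1-\gamma)/2$ we get
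\[
\sum_{t\ge0}(t+1)\gamma^{t/2}\le\frac4{(1-\gamma)^2},\qquad
\sum_{t\ge0}(t+1)^2\gamma^{t/2}\le\frac{16}{(1-\gamma)^3}.
\]
The bounds on $\bs g_{\bs c}$ follow because $4\sqrt e<7$ and $16\sqrt e<27$. Taking expectations gives the same bounds for $\nabla J$ on every ball of radius $V/L$, and hence on $\mathbb{R}^d$.

\section{Proof of Lemma~\ref{lem:air}}\label{app:air}
All expectations are conditional on the past. Let $\bar{\bs u}$ be the average of the $\bs u_i$, and let $\bs e_j=\bs z_j-\bar{\bs u}$. Writing $h_i$ and $\bs n$ for the gains and the noise of the current round, we have
\[
\bs e_{j+1}=(1-\lambda)\bs e_j+\lambda\bs\xi_j,\qquad
\bs\xi_j=\frac1n\sum_i\Big(\frac{h_i}{m_h}-1\Big)(\bs u_i-\bs z_j)+\frac{\bs n}{nm_ha_j}.
\]
Given $\{\bs u_i\}$ and the earlier rounds, $\bs\xi_j$ has mean zero. Hence $\E[\bs e_j|\{\bs u_i\}]=-(1-\lambda)^j\bar{\bs u}$. By symmetry, $\E\langle\bs u_i-\bar{\bs u},\bar{\bs u}\rangle=0$, and so $\E\langle\bs u_i-\bar{\bs u},\bs e_j\rangle=0$.

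We show by induction that $\E\Vert\bs e_j\Vert^2\le\beta_j\triangleq(1-\lambda)^jA^2+s^2/n$. This holds for $j=0$. If it holds for $j$, then
\[
\E\Vert\bs u_i-\bs z_j\Vert^2=\E\Vert\bs u_i-\bar{\bs u}\Vert^2+\E\Vert\bs e_j\Vert^2\le s^2+\beta_j=b_j,
\]
which proves~\eqref{eq:power} for this round. Independence of the gains and the noise gives
\[
\E\Vert\bs\xi_j\Vert^2\le\frac{\sigma_h^2b_j}{nm_h^2}+\frac{d\sigma^2b_j}{n^2m_h^2P}\le\frac{\nu b_j}{n}.
\]
Since $(1-\lambda)^2+\lambda^2\nu=1-\lambda$ and $\lambda\nu\le1$, we obtain $\E\Vert\bs e_{j+1}\Vert^2\le(1-\lambda)\beta_j+\lambda s^2/n=\beta_{j+1}$.

Finally, $\hat{\bs z}-\bar{\bs u}=(\bs e_Q-\E[\bs e_Q|\{\bs u_i\}])/(1-q)$. This vector has mean zero given $\{\bs u_i\}$, and its second moment is at most $4\beta_Q$. Adding $\E\Vert\bar{\bs u}-\bs\mu\Vert^2\le s^2/n$ completes the proof.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
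A stage samples $3B^2$ trajectories per agent and calls $\Air$ exactly $4p+1$ times. This gives the values of $S$ and $K$. Note that $\delta=V/H$ and $q\le e^{-\lambda Q}\le H^{-2}\le1/4$.

\emph{Step 1: estimation errors.} In an epoch, $\bt^+$ and all $\bs x_t$ are within $B\alpha$ of $\bt$. Thus $\bs g_{\bs c}$ is evaluated only within $pB\alpha=V/L$ of $\bs c$, where Lemma~\ref{lem:g} applies.

Each trajectory enters exactly one update. We add it to the filtration at that moment, so that it has law $\mathbb{P}(\cdot|\bs c)$ given the past. The hypotheses of Lemma~\ref{lem:air} then hold in every call:
\begin{itemize}
\item At the start of a stage, each input is an average of $B^2$ i.i.d.\ vectors of norm at most $V$.
\item At the end of an epoch, each input is an average of $B^2$ i.i.d.\ vectors of norm at most $LB\alpha=B\delta$.
\item A leader's inputs are determined by the past. They obey the stated bounds because $\Vert\bs x_t-\bs x_{t-1}\Vert\le\alpha$ and $\Vert\bs d_t-\bs d_{t-1}\Vert\le\delta$.
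\end{itemize}
In particular, \eqref{eq:power} holds.

Within a stage, $\bs v-\nabla J(\bt)$ is a sum of martingale differences. Therefore
\[
\E\Vert\bs v-\nabla J(\bt)\Vert^2\le4qV^2+\frac{5V^2}{p^2B^2}+p\Big(4qB^2\delta^2+\frac{5\delta^2}{p}\Big)\le18\delta^2.
\]
Within an epoch, $\bs d_t-\nabla J(\bs x_t)$ is a martingale that starts at $\bs v-\nabla J(\bt)$, and its increments have second moment at most $\delta^2/B$. Its second moment is thus at most $19\delta^2$.

Number the epochs $j=1,\ldots,Rp$ across all stages, and let $E_j=\max_{t<B}\Vert\bs d_t-\nabla J(\bs x_t)\Vert$ in epoch $j$. Doob's inequality gives
\begin{equation}\label{eq:E}
\rms{E_j}\le2\sqrt{19}\,\delta\le9\delta.
\end{equation}
The projection $\Pi$ is nonexpansive and fixes $\bs x_B-\bt$. Hence Lemma~\ref{lem:air} with $s=0$ gives, in every epoch,
\begin{equation}\label{eq:tx}
\rms{\bt^+-\bs x_B}\le\frac{2B\alpha}{H},\qquad
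\rms{\tilde{\bt}-\bs x^*}\le\frac{2B\alpha}{H}\le2\alpha,\qquad
\rms{\tilde{\bs v}-\bs d^*}\le2\delta.
\end{equation}

\emph{Step 2: descent.} By smoothness, for $t<B$ in epoch $j$,
\begin{equation}\label{eq:descent}
J(\bs x_{t+1})\le J(\bs x_t)-\alpha\Vert\bs d_t\Vert+\alpha E_j+\alpha\delta/2.
\end{equation}
Define $\Xi_j=E_j+\delta/2+V\Vert\bt^+-\bs x_B\Vert/(B\alpha)$. By~\eqref{eq:E} and~\eqref{eq:tx}, $\rms{\Xi_j}\le12\delta$. Summing~\eqref{eq:descent} over $t$ and using that $J$ is $V$-Lipschitz, we get
\begin{equation}\label{eq:epoch}
J(\bt^+)\le J(\bt)-B\alpha\Vert\bs d_j^*\Vert+B\alpha\Xi_j.
\end{equation}
Now sum over all epochs. Since $RpB\alpha=RV/L$, almost surely
\[
\frac1{Rp}\sum_j\Vert\bs d_j^*\Vert\le\frac{L\Delta}{VR}+\frac1{Rp}\sum_j\Xi_j.
\]
By~\eqref{eq:tx} and Minkowski's inequality, the average $\bar v$ of the numbers $\Vert\tilde{\bs v}_j\Vert$ satisfies $\rms{\bar v}\le L\Delta/(VR)+14\delta$.

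\emph{Step 3: the output.} Let $\eta_j=\Vert\tilde{\bs v}_j-\nabla J(\tilde{\bt}_j)\Vert$. By~\eqref{eq:E}, \eqref{eq:tx} and smoothness, $\rms{\eta_j}\le2\delta+9\delta+2L\alpha=13\delta$. The output index $\hat\jmath$ is uniform on a set that contains at least half of the indices. Hence $\E\eta_{\hat\jmath}^2\le\frac2{Rp}\sum_j\E\eta_j^2\le2(13\delta)^2$. Since $\Vert\nabla J(\hat{\bt})\Vert\le2\bar v+\eta_{\hat\jmath}$, we conclude that
\[
\rms{\nabla J(\hat{\bt})}\le\frac{2L\Delta}{VR}+(28+13\sqrt2)\delta,
\]
which implies~\eqref{eq:main}.

Dropping the negative terms in~\eqref{eq:descent} and~\eqref{eq:epoch} shows that every $\bs x_j^*$ has loss at most $J(\bt^0)+B\alpha\sum_i\Xi_i$. Therefore
\[
\E\big(J(\hat{\bt})-J(\bt^0)\big)_+\le\sum_j\E\big[B\alpha\Xi_j+V\Vert\tilde{\bt}_j-\bs x_j^*\Vert\big]\le14RpB\alpha\delta,
\]
which is~\eqref{eq:safe}.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
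We hide a leaf $u$ in a binary tree of depth $n$ and build an MDP in which~\eqref{eq:success} reveals $u$. We then show that finding $u$ is slow. Notation is local to this appendix, $n$ is large, and $c_i$, $C_i$ and $C$ are positive absolute constants.

\emph{Step 1: a tube around the tree.} Let $\mathcal{V}$ be the tree of binary strings of length at most $n$, with graph distance $\dist$, and let $\kappa=\sqrt{1+\ln n}$. Let $(e_w)$ be the standard basis of $\mathbb{R}^{\mathcal{V}}$. Summing over the nonempty prefixes $w$ of $v$, put
\[
X_v=\sum_we_w,\qquad Z_v=\frac1\kappa\sum_w\sqrt{|v|-|w|+1}\;e_w,\qquad Y_v=(X_v,Z_v).
\]
For adjacent nodes, $\Vert Z_v-Z_{v'}\Vert^2\le\kappa^{-2}\sum_{j=1}^n(\sqrt j-\sqrt{j-1})^2\le1$. For any two nodes, one of them lies $h\ge\dist(v,v')/2$ levels below their last common ancestor, so $\Vert Z_v-Z_{v'}\Vert^2\ge\kappa^{-2}(1+\cdots+h)$. Thus
\begin{equation}\label{eq:embed}
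\Vert X_v-X_{v'}\Vert=\sqrt{\dist(v,v')},\qquad\Vert Z_v-Z_{v'}\Vert\ge\frac{\dist(v,v')}{3\kappa}.
\end{equation}

Fix a smooth function $\zeta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $0\le\zeta'\le3/2$ and $\zeta(3-t)=1-\zeta(t)$. Let $r=1/20$. A node $v$ has at most three neighbors $v_i$, and the vectors $X_{v_i}-X_v$ are orthonormal. With $y_i=\langle x-X_v,X_{v_i}-X_v\rangle$, define
\[
W_v(x)=\Vert x-X_v\Vert^2-\sum_i(y_i)_+^2\prod_{j\ne i}\big(1-\zeta(y_j/r)\big),\qquad
U_v=\{x:W_v(x)<r^2,\ \max_iy_i<2/3\}.
\]
Differentiating along $X_{v_i}-X_v$ shows that
\begin{equation}\label{eq:sign}
\partial_iW_v\ge0\ \text{ if }y_i\ge0,\qquad\partial_iW_v\le0\ \text{ if }y_j\le0\text{ for all }j\ne i.
\end{equation}

Suppose $x\in U_v$ and $y_i\ge2r$. Then all terms of the sum other than the $i$th vanish, so $W_v\ge\Vert x-X_v\Vert^2-y_i^2$. It follows that $|y_j|<r$ for $j\ne i$, and that $W_v$ equals the squared distance from $x$ to the line through $X_v$ and $X_{v_i}$. If instead all $y_i<2r$, then $\Vert x-X_v\Vert^2<13r^2$. In both cases $\Vert x-X_v\Vert<0.7$, so by~\eqref{eq:embed} only adjacent nodes have overlapping sets $U_v$.

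Consequently, $U_v$ consists of a \emph{core}, where $\max_iy_i\le1/3$, and one \emph{sleeve} for each neighbor. The sleeve $U_v\cap U_{v_i}$ is the set where $1/3<y_i<2/3$ and the distance to the line is less than $r$. The functions $W_v$ agree on the sleeves and define one function $W$ on the open set $U=\bigcup_vU_v$.

For a scalar or vector function $a$ on $\mathcal{V}$, let $A_v(x)=a(v)+\sum_i(a(v_i)-a(v))y_i$, and define on $U_v$
\[
\mathcal{I}a=A_v+\sum_i\zeta(3y_i)(A_{v_i}-A_v).
\]
By the symmetry of $\zeta$, these definitions agree on the sleeves. The map $a\mapsto\mathcal{I}a$ is linear.

Suppose $a$ changes by at most $1$ along each edge. On a sleeve, $A_{v_i}-A_v$ does not depend on $y_i$. It is a combination of at most four orthonormal transverse coordinates, so its norm is at most $2r$. On $U_v$ we then have $\Vert\mathcal{I}a-a(v)\Vert\le2$, and the first two derivatives of $\mathcal{I}a$ are bounded by absolute constants.

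Let $\chi(t)=1-\zeta(4t/r^2)$. For $\theta=(x,z)\in\mathbb{R}^{\mathcal{V}}\times\mathbb{R}^{\mathcal{V}}$ with $x\in U$, put
\[
\Psi(\theta)=\chi(W(x))\,\chi\big(\Vert z-\mathcal{I}Z(x)\Vert^2\big),\qquad f_v(\theta)=\Psi(\theta)\,\mathcal{I}\mathbf{1}_v(x),
\]
where $\mathbf{1}_v$ is the indicator of $v$. Extend both functions by zero. The factor $\chi(W)$ vanishes outside $\bigcup_v\{W_v\le r^2/2,\ \max_iy_i\le1/2\}$, which is a compact subset of $U$. Also, $\mathcal{I}\mathbf{1}_v$ vanishes on $U_{v'}$ when $\dist(v,v')>2$. Hence there is a constant $C_0\ge1$ that bounds $|f_v|$, $\Vert\nabla f_v\Vert$ and the Lipschitz constant of $\nabla f_v$, and such that $f_v(\theta)=0$ whenever $\Vert\theta-Y_v\Vert\ge C_0-1$.

\emph{Step 2: the landscape.} For a leaf $u$, let $\ell_u(v)$ be the length of the longest common prefix of $u$ and $v$. Define
\[
b_u(v)=\dist(v,u)-3n=|v|-2\ell_u(v)-2n\in[-3n,-n],\qquad
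\Phi_u=\sum_vb_u(v)f_v=\Psi\cdot\mathcal{I}b_u.
\]
Then $\Phi_u(0)=-2n$. We claim that $\Vert\nabla\Phi_u(\theta)\Vert\ge c_1$ whenever $\Phi_u(\theta)\le-n$ and $x$ is not in the core of $u$.

At such a point, $x\in U$ and $\Psi\ge n/(3n+2)\ge1/4$. For a unit vector $e$, differentiate along $(e,\partial_e\mathcal{I}Z)$, a vector of bounded norm. The second factor of $\Psi$ has derivative zero in this direction. The derivative of $\Phi_u$ is therefore
\begin{equation}\label{eq:dir}
\Psi\,\partial_e\mathcal{I}b_u+\mu\,\partial_eW,\qquad\text{where }\mu=\chi'(W)\,\chi\big(\Vert z-\mathcal{I}Z\Vert^2\big)\,\mathcal{I}b_u\ge0.
\end{equation}

On a sleeve, take $e$ along the edge. Then $\partial_eW=0$ and $|\partial_e\mathcal{I}b_u|\ge1-\frac92\cdot2r>\frac12$, so~\eqref{eq:dir} has absolute value at least $1/8$.

On the core of a node $v\ne u$, we have $\partial_i\mathcal{I}b_u=-1$ for the unique neighbor $v_i$ closer to $u$, and $\partial_j\mathcal{I}b_u=1$ for $j\ne i$. If $y_j\ge0$ for some $j\ne i$, then~\eqref{eq:sign} shows that~\eqref{eq:dir} is at least $1/4$ in direction $j$. Otherwise, \eqref{eq:sign} shows that it is at most $-1/4$ in direction $i$. This proves the claim.

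Now convolve every $f_v$ with a smooth probability density supported in a small ball, and keep the same notation. The bounds by $C_0$ are preserved, and $f_v$ vanishes when $\Vert\theta-Y_v\Vert\ge C_0$. The finitely many functions $\Phi_u$ and $\nabla\Phi_u$ change uniformly by as little as we wish. We may thus assume that the $f_v$ are smooth, that $\Phi_u(0)\le-7n/4$, and that
\begin{equation}\label{eq:reveal}
\Phi_u(\theta)\le-5n/4\ \text{ and }\ \Vert\nabla\Phi_u(\theta)\Vert\le c_1/2\quad\Longrightarrow\quad x\text{ is in the core of }u.
\end{equation}

\emph{Step 3: the policy class and the MDP.} Let $\psi(t)=t\,\zeta(t/C_0)$ and
\[
q_v(\theta)=c_2\exp\big(-6\kappa\,\psi(\Vert\theta-Y_v\Vert)\big).
\]
Then $q_v=c_2$ wherever $f_v\ne0$. Given $\theta$, let $Y_{v_0}$ be the nearest of the points $Y_v$, so that $\Vert\theta-Y_v\Vert\ge\Vert Y_v-Y_{v_0}\Vert/2$ for all $v$. If $k=\dist(v,v_0)\ge16C_0^2$, then~\eqref{eq:embed} gives $\Vert\theta-Y_v\Vert\ge\max\{2C_0,k/(6\kappa)\}$, and hence $q_v\le c_2e^{-k}$. At most $3\cdot2^k$ nodes are at distance $k$ from $v_0$. So for a small absolute $c_2$, we have $\sum_vq_v\le1/2$ everywhere.

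The actions are $\bot$ and the pairs $(v,\xi)\in\mathcal{V}\times\{\pm1\}$. In every state, let
\[
\pi((v,\xi);\theta)=\frac{q_v(\theta)}2\Big(1+\frac{\xi f_v(\theta)}{2C_0}\Big),\qquad\pi(\bot;\theta)=1-\sum_vq_v(\theta).
\]
This policy class does not depend on $u$. The first two derivatives of $\log q_v$ have norm at most $C\kappa$, so $\Vert\nabla q_v\Vert\le C\kappa q_v$ and $\Vert\nabla^2q_v\Vert\le C\kappa^2q_v$. Since $\pi(\bot;\theta)\ge1/2$, every action satisfies $\Vert\nabla\log\pi\Vert\le C_1\kappa$ and $\Vert\nabla^2\log\pi\Vert\le C_1^2\kappa^2$. In terms of the parameter $\bt=C_1\kappa\theta$, Assumption~\ref{a2} holds with $G=F=1$. Take $\bt^0=0$.

The MDP has an initial state and two absorbing states $0$ and $1$. The loss is $1$ in state $1$ and zero elsewhere. From the initial state, action $(v,\xi)$ leads to state $1$ with probability $\frac12+\xi b_u(v)/(12n)$, and $\bot$ does so with probability $\frac12$. Otherwise the next state is $0$. Since $q_vf_v=c_2f_v$, the choices $T=1$ and $\gamma=1/2$ give
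\[
J(\bt)=\frac14+\frac{c_3}{n}\Phi_u(\theta),\qquad c_3=\frac{c_2}{48C_0}.
\]

Choose $n=\lfloor c_4(\epsilon\Lambda)^{-1/2}\rfloor$ with $c_4=c_1c_3/(2C_1)$, and take $c\le c_3/2$. For small $\epsilon$ we have $\kappa^2\le\Lambda$, and~\eqref{eq:success} implies both hypotheses of~\eqref{eq:reveal}. The cores are disjoint, so a successful output determines $u$.

A trajectory under any parameter can be simulated with one \emph{query}. A query names a node $v$ and receives an independent bit with mean $\frac12+b_u(v)/(12n)$. It remains to bound the cost of finding $u$ from queries.

\emph{Step 4: progress of one agent.} Let $u$ be the first $n$ terms of an infinite sequence of fair bits. Put $D=\lceil2\log_2n\rceil$ and $m=\lfloor n^2/256\rfloor$. The \emph{level} of a query $v$ is $\lfloor\ell_u(v)/D\rfloor$.

Consider an agent whose initial information, including its random seed, is independent of the bits after position $jD$, where $j\ge1$. We condition on this information and on the first $jD$ bits. For $i\ge j$, let $\tau_i$ be the index of its first query of level at least $i$. We claim that, for integers $M\ge1$ and $k\ge0$,
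\begin{equation}\label{eq:tail}
\mathbb{P}(\tau_{j+k}\le M)\le16^{M/m}\,8^{-k}.
\end{equation}

Let $\mathcal{G}_i$ be generated by the first $iD$ bits and the history up to the choice of query $\tau_i$, excluding its answer. The first $iD$ bits determine whether a query has level below $i$ and, if it does, the law of its answer. Hence the later bits remain independent and fair given $\mathcal{G}_i$. Call $i$ \emph{fast} if $\tau_i<\infty$ and $\tau_{i+1}<\tau_i+m$. This event belongs to $\mathcal{G}_{i+1}$.

Condition on $\mathcal{G}_i$ with $\tau_i<\infty$. Compare the $m$ queries starting at $\tau_i$ with a reference experiment in which the answers use $\min\{\ell_u(v),iD\}$ in place of $\ell_u(v)$. In the reference experiment, the queries are independent of the later bits. The excess $\Gamma=(\ell_u(v)-iD)_+$ of each query thus satisfies $\mathbb{P}(\Gamma\ge t)\le2^{-t}$ for integers $t\ge1$, and so $\E\Gamma^2\le3$. In particular, level $i+1$ is reached there with probability at most $m2^{-D}\le1/256$.

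The means of the answers in the two experiments lie in $[1/4,3/4]$ and differ by $\Gamma/(6n)$. By the chain rule, the Kullback--Leibler divergence of the reference law from the true law, jointly for the bits and these $m$ queries and answers, is at most
\[
m\cdot\frac{16}3\cdot\frac3{36n^2}\le\frac1{576}.
\]
Pinsker's inequality gives $\mathbb{P}(i\text{ is fast}\,|\,\mathcal{G}_i)\le1/256+1/32<1/16$.

Let $\Sigma$ be the number of fast indices among $j,\ldots,j+k-1$. Successive conditioning gives $\E16^{\Sigma}\le2^k$. If $\tau_{j+k}\le M$, then $\Sigma\ge k-M/m$. Markov's inequality now proves~\eqref{eq:tail}.

\emph{Step 5: progress of $N$ agents.} Let $j_0=1$, and let $j_t-1$ be the highest level queried before round $t$, or zero if there has been no query. Condition on those queries and their answers, on all random seeds, on $j_t$, and on the first $j_tD$ bits. As in Step~4, the later bits are still independent and fair.

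The agents do not communicate between consecutive rounds, so~\eqref{eq:tail} applies to each of them. A union bound gives
\[
\E[j_t-j_{t-1}]\le\sum_{k\ge0}\min\{1,\ N\,16^{M_t/m}8^{-k}\}\le C\Big(\ln(2N)+\frac{M_t}m\Big).
\]
If $M_t=0$, then $j_t=j_{t-1}$. At most $\min\{K,S\}$ rounds have $M_t\ge1$.

Treat the final guess of $u$ as one more query by one agent. By~\eqref{eq:tail}, it increases the expected value of $j_K$ by at most a constant. With probability at least $1/2$ the guess is correct, and then the resulting value exceeds $n/D$. For large $n$, it follows that
\begin{equation}\label{eq:final}
\frac nD\le C\Big(\min\{K,S\}\ln(2N)+\frac S{n^2}\Big).
\end{equation}

Now $n/D$ has order $\epsilon^{-1/2}\Lambda^{-3/2}$, and $n^3/D$ has order $\epsilon^{-3/2}\Lambda^{-5/2}$. Hence~\eqref{eq:final} implies~\eqref{eq:lowK}. It also implies $n/D\le CS\ln(2N)$, which gives the second term of~\eqref{eq:lowS}.

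Finally, one agent can simulate the whole algorithm with $NS$ queries and one round. Applying~\eqref{eq:final} to this simulation gives $NS\ge n^3/(CD)$, which gives the first term of~\eqref{eq:lowS}. Decreasing $c$ completes the proof.

\begin{thebibliography}{99}
\bibitem{baxter} J.~Baxter and P.~L. Bartlett. Infinite-horizon policy-gradient estimation. \emph{Journal of Artificial Intelligence Research}, 15:319--350, 2001.
\bibitem{xu} P.~Xu, F.~Gao, and Q.~Gu. Sample efficient policy gradient methods with recursive variance reduction. In \emph{ICLR}, 2020.
\bibitem{zhang} J.~Zhang, C.~Ni, Z.~Yu, C.~Szepesv\'ari, and M.~Wang. On the convergence and sample efficiency of variance-reduced policy gradient method. In \emph{NeurIPS}, 2021.
\bibitem{paczolay} G.~Paczolay, M.~Papini, A.~M. Metelli, I.~Harmati, and M.~Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
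\bibitem{yue} S.~Yue, X.~Hua, L.~Chen, and J.~Ren. Momentum-based federated reinforcement learning with interaction and communication efficiency. arXiv:2405.17471, 2024.
\bibitem{wang} H.~Wang, S.~He, Z.~Zhang, F.~Miao, and J.~Anderson. Momentum for the win: Collaborative federated reinforcement learning across heterogeneous environments. In \emph{ICML}, 2024.
\bibitem{murata} T.~Murata and T.~Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. In \emph{ICML}, 2021.
\bibitem{patel} K.~K. Patel, L.~Wang, B.~Woodworth, B.~Bullins, and N.~Srebro. Towards optimal communication complexity in distributed non-convex optimization. In \emph{NeurIPS}, 2022.
\bibitem{salgia} S.~Salgia and Y.~Chi. The sample-communication complexity trade-off in federated Q-learning. In \emph{NeurIPS}, 2024.
\bibitem{yang} H.~Yang, L.~Huang, S.~Dey, and L.~Shi. Over-the-air federated policy gradient. arXiv:2310.16592, 2023.
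\bibitem{jang} J.~Jang, H.~Lyu, and H.~Noh. AirSNPG: Over-the-air sketched natural policy gradient for communication-efficient federated reinforcement learning. arXiv:2612.33338, 2026.
\bibitem{nguyen} L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \emph{ICML}, 2017.
\bibitem{fang} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem{schulman} J.~Schulman, S.~Levine, P.~Moritz, M.~I. Jordan, and P.~Abbeel. Trust region policy optimization. In \emph{ICML}, 2015.
\bibitem{lee} J.~D. Lee, Q.~Lin, T.~Ma, and T.~Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. \emph{Journal of Machine Learning Research}, 18, 2017.
\bibitem{sk} J.~P.~M. Schalkwijk and T.~Kailath. A coding scheme for additive noise channels with feedback, I: No bandwidth constraint. \emph{IEEE Transactions on Information Theory}, 12(2):172--182, 1966.
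\bibitem{hellstrom} H.~Hellstr\"om, V.~Fodor, and C.~Fischione. Over-the-air federated learning with retransmissions (extended version). arXiv:2111.10267, 2021.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199:165--214, 2023.
\bibitem{bourgain} J.~Bourgain. The metrical interpretation of superreflexivity in Banach spaces. \emph{Israel Journal of Mathematics}, 56:222--230, 1986.
\bibitem{montenegro} A.~Montenegro et al. Reusing trajectories in policy gradients enables fast convergence. arXiv:2506.06178, 2025.
\end{thebibliography}

\end{document}
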